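# Nearly Tight Lower Bounds on the Statistical Query Dimension of Sparse Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a single distribution over $\{0,1\}^n$ under which $n^{r^{1-\varepsilon}}$ decision lists of length $r$ have pairwise correlations at most $r^{-c}$. Here $\varepsilon>0$ and $c$ are arbitrary constants, $r$ is large, and $\log n$ is at least a polynomial in $r$. In this range there are at most $n^{r+1}$ halfspaces with $r$ relevant variables, so statistical query (SQ) algorithms of tolerance $1/\mathrm{poly}(r)$ cannot improve much on exhaustive search. For correlation $(r\log n)^{-c}$ we obtain $n^{r^{\Omega(1/c)}}$ lists when $r=\log n$, and superpolynomially many whenever $\log n\le r\le n^{o(1)}$. This gives a negative answer to the open problem of Feldman (2014), for both halfspaces and decision lists. The resulting SQ lower bounds are unconditional. They hold for weak learning from noiseless labels, even when the learner knows the input distribution.

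## Background

A halfspace over $\{0,1\}^n$ is *$r$-sparse* if it depends on at most $r$ variables. A *decision list of length $r$* is a sequence of at most $r$ rules, each consisting of a literal and a bit, followed by a default bit. It outputs the bit of the first rule whose literal is satisfied. We denote the two classes by $\mathcal H_{r,n}$ and $\mathcal L_{r,n}$ and recall that $\mathcal L_{r,n}\subseteq\mathcal H_{r,n}$. Exhaustive search learns both classes to constant error from $O(r\log n)$ examples. The problem of *attribute-efficient* learning (Blum, 1992) asks whether $\mathrm{poly}(r,\log n)$ examples suffice for a polynomial-time algorithm.

Winnow (Littlestone, 1987) achieves this for halfspaces with small integer weights, but decision lists can require exponentially large weights. Klivans and Servedio (2006) and Servedio et al. (2012) obtained trade-offs between time and sample size for decision lists. Long and Servedio (2006) gave algorithms for distributions close to uniform.

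Feldman (2014) proposed studying the problem in the SQ model of Kearns (1998). He showed that the query complexity under a known distribution is governed by the number of nearly uncorrelated functions in the class. He then asked whether, for $\mathcal H_{r,n}$ or at least for $\mathcal L_{r,n}$, this number is polynomial in $n$ at some correlation $(r\log n)^{-O(1)}$.

The closest lower bound that we know of in the literature is due to Gollakota et al. (2020). They rule out attribute-efficient *agnostic* learning of sparse halfspaces by *correlational* queries, using input distributions that depend on the target. The results of Goldmann et al. (1992) and Buhrman et al. (2007) limit the use of Winnow over features chosen before the distribution (see Feldman, 2014, App. A). In the other direction, Sherstov (2008) bounded the usual SQ dimension of all halfspaces by $2(n+1)^2$. Kelner et al. (2023) improved the upper bounds for sparse halfspaces under certain Gaussian distributions. None of these results decides Feldman's question.

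## Statistical Queries under a Known Distribution

Fix a distribution $\mathcal D$ and a target $f$. An SQ algorithm of tolerance $\tau$ submits functions $\phi(x,y)$ with values in $[-1,1]$ and receives $\mathbf E_{x\sim\mathcal D}[\phi(x,f(x))]$ up to an additive error of $\tau$. This models access to about $1/\tau^2$ examples. When we speak of correlations, an output bit $b$ stands for $(-1)^b$. All logarithms are binary.

**Definition 1 (Blum et al., 1994; Feldman, 2014)** *For $0<\gamma<1$, $\operatorname{SQ-DIM}(\mathcal C,\mathcal D,\gamma)$ is the maximum size of a subset of $\mathcal C$ in which all distinct $f,g$ satisfy $|\mathbf E_{\mathcal D}[fg]|\le\gamma$. Its maximum over $\mathcal D$ is denoted by $\operatorname{SQ-DIM}(\mathcal C,\gamma)$.*

If $\operatorname{SQ-DIM}(\mathcal C,\mathcal D,\gamma)=d$, then by Theorem 2 of Feldman (2014) weak learning over $\mathcal D$ is possible with $d$ queries of tolerance $\gamma/8$. It requires $\Omega(d\tau^2)-1$ queries when $\tau$ is at least a constant multiple of $\sqrt\gamma$.

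The definition requires one distribution for all targets. A lower bound for distribution-independent learning is free to give each target its own input distribution. Such a bound does not control SQ-DIM, and it can disappear once the learner sees enough unlabeled data. A lower bound on SQ-DIM survives even a complete description of $\mathcal D$.

## Lower bounds

Our main result, proved in Apps. A and B, is the following.

**Theorem 2** *For every $\varepsilon\in(0,1)$ there is $\alpha\in(0,1)$ with the following property. Let $2\le r\le n$, let $c\ge1$, and put*
$$\Lambda=\min\left\{r^{1-\varepsilon},\ \left(\frac{\log n}{\log r}\right)^{\alpha/c}\right\}.$$
*If $\log\Lambda\ge(c/\alpha)^9$, then $\operatorname{SQ-DIM}(\mathcal L_{r,n},r^{-c})\ge n^{\Lambda}$.*

The parameter $c$ may grow with $r$ and $n$. We derive the following consequences in App. C.

**Corollary 3** *There is an absolute constant $\delta>0$ for which the following hold.*

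1. *For all constants $\varepsilon\in(0,1)$ and $c\ge1$ there is $B$ such that, for all large $r$ and all $n\ge2^{r^B}$,*
$$n^{r^{1-\varepsilon}}\le\operatorname{SQ-DIM}(\mathcal L_{r,n},r^{-c})\le\operatorname{SQ-DIM}(\mathcal H_{r,n},r^{-c})\le n^{r+1}.$$
2. *Let $r=n^{o(1)}$ satisfy $\log r=\omega((\log\log n)^{9/10})$, and put $\rho=\min\{r,\log n/\log r\}$. For every constant $c\ge1$ and all large $n$,*
$$\operatorname{SQ-DIM}\big(\mathcal L_{r,n},(r\log n)^{-c}\big)\ge n^{\rho^{\delta/c}}.$$
3. *For all large $r$ and $n=2^r$,*
$$\operatorname{SQ-DIM}\big(\mathcal L_{r,n},2^{-\delta(\log r)^{11/10}}\big)\ge n^{2^{(\log r)^{9/10}}}.$$

Part 1 determines the exponent of $n$ up to a factor of about $r^{\varepsilon}$ when the correlation depends on $r$ alone. Part 2 answers both questions in Problem 3 of Feldman (2014), since $\rho\to\infty$. Its condition $r=n^{o(1)}$ is necessary: if $r\ge n^{\Omega(1)}$ and $c$ is large, Sherstov's bound makes the dimension $O(n^2)$. Part 3 shows that the dimension remains superpolynomial at a correlation below every inverse polynomial in $r\log n$.

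**Corollary 4** *Let $r$, $\rho$ and $c$ be as in part 2, and let $\tau=(r\log n)^{-c}$. For all large $n$ there is a distribution $\mathcal D$ with the following property. Any randomized SQ algorithm of tolerance $\tau$ that learns $\mathcal L_{r,n}$ over $\mathcal D$ to accuracy above $1/2+\tau/2$, with probability at least $1/2$, makes at least $n^{\rho^{\delta/(4c)}}$ queries.*

### The construction

Each target is described by a large table $s$ indexed by the points of a Hamming cube. Its ideal label is a random linear combination, modulo 2, of the entries of $s$ in a random Hamming ball. By concentration of measure, tables that are far apart have almost uncorrelated ideal labels. A single variable can encode only $\log n$ bits of $s$, a small fraction of the table. A well-chosen fraction nevertheless contains almost all of the ball.

We therefore need a decision list that computes a parity although every rule misses some summands, and even any $k-1$ rules miss a common summand. Repeating a one-sided test gives error that is only polynomially small in the length of the list, with a small exponent. The main step is to let a rule certify that earlier attempts *failed*, which takes just one block of summands per attempt. For constant $k$ this gives length $2^{O(L)}$ and error $2^{-L^2}$.

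Several ingredients have known sources. Approximating parity by an OR of partial parities appears in Blais and Tan (2013). Recovering a shared secret by an OR appears in Naor and Shamir (1994) and Bogdanov et al. (2016). Hiding each summand from a prescribed small coalition follows Ito et al. (1987). Correcting errors by rules of higher priority is in the spirit of the lower bounds for ODD-MAX-BIT (Beigel, 1994; Thaler, 2016).

Our results do not rule out learners outside the SQ model, and we have no matching upper bound in part 2. In particular, we leave the following question open.

**Problem 5** *Is there a constant $c$ such that $\operatorname{SQ-DIM}(\mathcal L_{r,n},(r\log n)^{-c})\le n^{(\log n)^{O(1)}}$ for all $r$?*

## References

R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349, 1994.

E. Blais and L.-Y. Tan. Approximating Boolean functions with depth-2 circuits. ECCC Report TR13-051, 2013.

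A. Blum. Learning boolean functions in an infinite attribute space. *Machine Learning*, 9:373–386, 1992.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, pages 253–262, 1994.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

H. Buhrman, N. Vereshchagin, and R. de Wolf. On computation and communication with small bias. In *IEEE Conference on Computational Complexity*, pages 24–32, 2007.

V. Feldman. Open problem: The statistical query complexity of learning sparse halfspaces. In *COLT*, JMLR W&CP 35, 2014.

M. Goldmann, J. Håstad, and A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2:277–300, 1992.

A. Gollakota, S. Karmalkar, and A. Klivans. The polynomial method is universal for distribution-free correlational SQ learning. arXiv:2010.11925, 2020.

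W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. In *GLOBECOM*, 1987.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Feature adaptation for sparse linear regression. arXiv:2305.16892, 2023.

A. Klivans and R. Servedio. Toward attribute efficient learning of decision lists and parities. *Journal of Machine Learning Research*, 7:587–602, 2006.

N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1987.

P. Long and R. Servedio. Attribute-efficient learning of decision lists and linear threshold functions under unconcentrated distributions. In *NIPS*, pages 921–928, 2006.

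C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

M. Naor and A. Shamir. Visual cryptography. In *EUROCRYPT*, 1994.

R. Servedio, L.-Y. Tan, and J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. In *COLT*, pages 14.1–14.19, 2012.

A. Sherstov. Halfspace matrices. *Computational Complexity*, 17(2):149–178, 2008.

B. Szörényi. Characterizing statistical query learning: simplified notions and proofs. In *ALT*, pages 186–200, 2009.

J. Thaler. Lower bounds for the approximate degree of block-composed functions. In *ICALP*, 2016.

## Appendix A. Computing Parity from Partial Views

**Definition 6** *A parity list over a finite set $A$ consists of a random string $\omega$ and a sequence of rules $(T_j,g_j,b_j)$, $j\in[R]$. Here $T_j\subseteq A$ is the view of the rule and $b_j$ is a bit. The predicate $g_j(z,\omega)$ is defined for $z\in\mathbb F_2^A$ and depends only on $\omega$ and the coordinates of $z$ in $T_j$. The rule fires if $g_j(z,\omega)=1$. We require that some rule always fires, and the output is the bit of the first rule that does.*

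*The list has error at most $\eta$ if, for every $z$, its output differs from $\sum_{a\in A}z_a$ with probability at most $\eta$ over $\omega$. It is $k$-blind if no union of fewer than $k$ views equals $A$.*

The size of $A$ and the complexity of the predicates will play no role.

**Lemma 7** *Let $k\ge2$ be a power of two and let $L\ge\log k$ be an integer. There is a $k$-blind parity list of length at most $2^{2k^4L}$ and error at most $4^{-L^2}$.*

**Proof** We first build a list with error $8^{-L}$ and then amplify it.

*Step 1: one-sided tests.* A *test* of size $S$ and error $\eta$ is a collection of $S$ terms $(T_j,g_j)$ as above, with two properties. If $z$ has odd parity, some term fires for every $\omega$. If $z$ has even parity, some term fires with probability at most $\eta$. We use two operations on a $k'$-blind test over $A$.

*Splitting* gives a test over $A\times\{1,2\}$. Write the input as $(z^1,z^2)$ and add one uniformly random bit to a fixed coordinate of both halves. Run an independent copy of the test on each half, and take all $2S$ terms.

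If the input is odd, one half is odd and some term fires. If it is even, both halves are even with probability $1/2$, and in that case a term fires with probability at most $2\eta$. The error is therefore at most $1/2+\eta$. Covering either half takes at least $k'$ views, so the new test is $2k'$-blind.

*Repeating $t$ times* gives a test over $A^t$. For $i\in[t]$ define $z^{(i)}\in\mathbb F_2^A$ by
$$z^{(i)}_a=\sum_{\mathbf a\in A^t:\ a_i=a}z_{\mathbf a}.$$
Each $z^{(i)}$ has the same parity as $z$. Run an independent copy of the test on each of them. The new terms are all conjunctions of one term from each copy, so the size is $S^t$ and the error is at most $\eta^t$.

The conjunction of terms $j_1,\dots,j_t$ has view $\{\mathbf a: a_i\in T_{j_i}\text{ for some }i\}$. Given fewer than $k'$ conjunctions, we can choose each $a_i$ outside all the views that they use in copy $i$. Hence the new test is $k'$-blind.

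Start with $|A|=1$ and the single term "$z=1$". This test is $1$-blind and has error $0$. Split it and then repeat five times, and do this $\log k$ times in total. The error stays at most $1/8$, because $(5/8)^5<1/8$. The logarithm of the size obeys $\sigma_0=0$ and $\sigma_{i+1}=5(\sigma_i+1)$, so $\sigma_i\le8^i-1$. We obtain a $k$-blind test of size at most $2^{k^3-1}$.

Repeat this test $L$ times and give every term the output $1$. Append a rule with empty view that always fires and outputs $0$. The result is a $k$-blind parity list $P$ of length $S\le2^{k^3L}$ and error at most $8^{-L}$. From now on, $A$ and $(T_j,g_j,b_j)$ refer to $P$.

*Step 2: certifying failures.* The new list is over $[k]^L\times A$. For a *round* $\ell\in[L]$ and $v\in[k]$, define the block $Q_{\ell,v}=\{(\mathbf i,a):i_\ell=v\}$ and the vector $z^{\ell,v}\in\mathbb F_2^A$ given by
$$z^{\ell,v}_a=\sum_{\mathbf i:\ i_\ell=v}z_{(\mathbf i,a)}.$$
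In each round, the parities of $z^{\ell,1},\dots,z^{\ell,k}$ sum to the parity of $z$. Run an independent copy $P_{\ell,v}$ of $P$ on each $z^{\ell,v}$. We say that this copy *fails* if its output differs from the parity of $z^{\ell,v}$. Whether it fails is determined by the random string and the coordinates of $z$ in $Q_{\ell,v}$.

The new list has one rule for each tuple $(\ell;v_1,\dots,v_{\ell-1};j_1,\dots,j_k)$, where $\ell\in[L]$, the $v$'s lie in $[k]$, and the $j$'s lie in $[S]$. The rule fires if both of the following hold:

- the copies $P_{1,v_1},\dots,P_{\ell-1,v_{\ell-1}}$ all fail;
- for every $v\in[k]$, rule $j_v$ of $P_{\ell,v}$ fires.

Its output is $b_{j_1}+\dots+b_{j_k}$ modulo 2, and its view is
$$Q_{1,v_1}\cup\dots\cup Q_{\ell-1,v_{\ell-1}}\cup\{(\mathbf i,a):a\in T_{j_{i_\ell}}\}.$$
Order the rules by decreasing $\ell$, and lexicographically within each round. Their number is at most $k^LS^k\le2^{2k^4L}$.

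To bound the error, let $\ell^*$ be the first round in which no copy fails, or $L$ if there is no such round. No rule with $\ell>\ell^*$ fires. The firing rules with $\ell=\ell^*$ form a nonempty product set. The first of them therefore selects the first firing rule of every $P_{\ell^*,v}$, and the output is the sum of the outputs of these $k$ copies. It is correct unless every round contains a failure. For fixed $z$ the rounds are independent, so the error is at most
$$(k\,8^{-L})^L\le4^{-L^2}.$$

To prove blindness, take fewer than $k$ rules. Each names at most one failed copy in each round. We can thus choose $\mathbf i$ so that, for every $\ell$, none of the rules names $P_{\ell,i_\ell}$ as a failed copy. For this $\mathbf i$, each rule sees $(\mathbf i,a)$ only when $a$ lies in one particular view of $P$. Since $P$ is $k$-blind, some $(\mathbf i,a)$ is seen by none of the rules. ■

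## Appendix B. Proof of Theorem 2

Let $h$ be the binary entropy function and let $|u|$ denote Hamming weight. For $p\le1/2$, a Hamming ball of radius $pm$ in $\mathbb F_2^m$ has at most $2^{h(p)m}$ points.

We also need a standard concentration bound. If nonempty sets $V,W\subseteq\mathbb F_2^m$ are at distance at least $t$, and $\mu$ is the uniform measure, then
$$\mu(V)\mu(W)\le e^{-t^2/m}.\tag{1}$$
Indeed, $F=\mathrm{dist}(\cdot,W)$ is $1$-Lipschitz, so $\mathbf E\,e^{\lambda(F-\mathbf EF)}\le e^{\lambda^2m/8}$ for all real $\lambda$ (McDiarmid, 1989). For $\lambda\ge0$ this gives $\mu(V)\mu(W)e^{\lambda t}\le\mathbf Ee^{\lambda F}\,\mathbf Ee^{-\lambda F}\le e^{\lambda^2m/4}$. Now take $\lambda=2t/m$.

The next lemma turns a blind parity list into many nearly uncorrelated decision lists.

**Lemma 8** *Let $0<\beta\le1/4$, let $\theta=h(2\beta)$, and let $w\le m$ be positive integers. Suppose that there is a $k$-blind parity list of length $R$ and error $\eta$, where*
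$$R\le e^{\beta^2w},\qquad m\le\beta^2wk.$$
*Then for every $n$ with $\log n\ge2^{m+2}$ there are a distribution over $\{0,1\}^n$ and at least $n^{2^{(1-\theta)w}/24}$ decision lists of length $R2^w$ whose pairwise correlations are at most $4\eta+4e^{-\beta^2m}$ in absolute value. These lists use only unnegated variables, and on the support of the distribution they never reach the default bit.*

**Proof** Let the parity list be over $A$, with rules $(T_j,g_j,b_j)$, and let
$$U=\{u\in\mathbb F_2^m:|u|\le\beta m\}.$$

*Windows.* For every $j\in[R]$ independently, choose a uniformly random set $I_j\subseteq[m]$ of size $w$. Call $u\in U$ *heavy for $j$* if $|u_{I_j}|>2\beta w$. By the inequality of Hoeffding (1963) for sampling without replacement, this has probability at most $e^{-2\beta^2w}$. The probability that some $u$ is heavy for $k$ different rules is therefore at most
$$2^m\big(Re^{-2\beta^2w}\big)^k\le2^me^{-\beta^2wk}\le(2/e)^m<1.$$
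Fix the sets $I_j$ so that every $u\in U$ is heavy for fewer than $k$ rules. By blindness, we can choose $a(u)\in A$ outside the views of all the rules for which $u$ is heavy. Thus
$$a(u)\in T_j\quad\Longrightarrow\quad|u_{I_j}|\le2\beta w.\tag{2}$$

*Tables.* Set $K=\lfloor2^{(1-\theta)w-m-1}\log n\rfloor$. The number being rounded is at least $2$, so $K\ge2^{(1-\theta)w-m-2}\log n$. A *table* is a function $s:\mathbb F_2^m\to\mathbb F_2^K$, and it consists of $M=K2^m$ bits.

Greedy selection gives a set $\mathcal S$ of tables, any two of which differ in at least $M/4$ bits, with
$$|\mathcal S|\ge2^{(1-h(1/4))M}\ge2^{M/6}\ge n^{2^{(1-\theta)w}/24}.$$
In particular, any two tables in $\mathcal S$ differ on at least a quarter of the points of $\mathbb F_2^m$.

*Labels.* A *seed* $\xi=(o,(\lambda_u)_{u\in U},\omega)$ consists of a uniform point $o\in\mathbb F_2^m$, uniform vectors $\lambda_u\in\mathbb F_2^K$, and the random string of the parity list, all independent. For a table $s$ define $z^s\in\mathbb F_2^A$ and its parity $y_s$ by
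$$z^s_a=\sum_{u\in U:\ a(u)=a}\langle\lambda_u,s(o+u)\rangle,\qquad y_s=\sum_{u\in U}\langle\lambda_u,s(o+u)\rangle.$$
Let $f_s(\xi)$ be the output of the parity list on $(z^s,\omega)$. Since $\omega$ is independent of $z^s$, we have $\Pr[f_s\ne y_s]\le\eta$.

Take distinct $s,s'\in\mathcal S$, and let $W$ be the set of points on which they differ. Condition on $o$. If $o+U$ meets $W$, then $y_s+y_{s'}$ is a nonzero linear function of the vectors $\lambda_u$, and hence a uniform bit. Otherwise it is identically zero. By (1) and $\mu(W)\ge1/4$,
$$0\le\mathbf E(-1)^{y_s+y_{s'}}=\Pr_o[\mathrm{dist}(o,W)>\beta m]\le4e^{-\beta^2m}.$$
Replacing $y_s,y_{s'}$ by $f_s,f_{s'}$ changes the expectation by at most $4\eta$. This is the claimed correlation bound.

*Variables.* It remains to express every $f_s$ as a short decision list over a common set of $n$ variables. For $j\in[R]$ and $v\in\mathbb F_2^{I_j}$, let
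$$N_{j,v}=\{p\in\mathbb F_2^m:|p_{I_j}+v|\le2\beta w\},\qquad\text{so that}\qquad|N_{j,v}|\le2^{m-(1-\theta)w}.$$
For each partial table $\sigma:N_{j,v}\to\mathbb F_2^K$, let $\bar\sigma$ be its extension by zeros. Introduce the Boolean variable
$$X_{j,v,\sigma}(\xi)=\mathbf 1[o_{I_j}=v]\cdot g_j(z^{\bar\sigma},\omega).$$
There are $R2^w\le2^{2w}\le\sqrt n$ pairs $(j,v)$. By the choice of $K$, each has at most $\sqrt n$ partial tables. So there are at most $n$ variables, and we pad with constant ones to get exactly $n$. Our distribution is the law of these variables under a random seed. It does not depend on $s$.

Suppose that $o_{I_j}=v$ and $\sigma=s|_{N_{j,v}}$. By (2), every $u$ with $a(u)\in T_j$ satisfies $o+u\in N_{j,v}$. Hence $z^{\bar\sigma}$ and $z^s$ agree on $T_j$, and $X_{j,v,\sigma}=g_j(z^s,\omega)$. It follows that, for every seed,
$$g_j(z^s,\omega)=\bigvee_{v}X_{j,\,v,\,s|_{N_{j,v}}}(\xi).$$
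Replace rule $j$ of the parity list by these $2^w$ variables, each with output $b_j$. This gives a decision list of length $R2^w$ that computes $f_s$ exactly. It never reaches its default bit, because some rule of the parity list always fires. ■

**Proof of Theorem 2** We apply Lemma 8 at a scale determined by $\Lambda$, and then take a product to reach length $r$.

*Parameters.* Choose $\beta\le1/4$, the reciprocal of an integer, so that $\theta=h(2\beta)\le\varepsilon/4$. Set $\alpha=\beta^4/45$. By concavity of $h$ we have $\theta\ge4\beta$. The hypothesis of the theorem therefore gives $\log\Lambda\ge1/\alpha\ge64/\varepsilon$. Let
$$w=\left\lceil\frac{\log\Lambda+8}{1-\theta}\right\rceil.$$
Using $(1+\theta)/(1-\theta)\le1+3\theta$ and $\Lambda\le r^{1-\varepsilon}$, we get
$$(1+\theta)w\le(1+3\theta)\log\Lambda+16\le(1+\varepsilon)\log\Lambda\le\log r.\tag{3}$$
In particular, $\log\Lambda\le w\le2\log\Lambda$. Next set
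$$\kappa=\lceil8c\rceil,\qquad m=2\kappa w/\beta^2,\qquad L=\lceil\sqrt{\kappa w}\rceil,$$
and let $k$ be the power of two in $[2\kappa/\beta^4,\,4\kappa/\beta^4)$. Then $w\le m\le\beta^2wk$. The hypothesis also gives $\kappa\le9c\le9\alpha w^{1/9}=\beta^4w^{1/9}/5$. Consequently,
$$k\le\tfrac45w^{1/9}\le L,\qquad L\le2\sqrt{\kappa w}\le\beta^2w^{5/9},\qquad 2k^4L\le\beta^2w.$$
Lemma 7 now provides a $k$-blind parity list of length $R\le2^{\beta^2w}$ and error $\eta\le4^{-\kappa w}$.

*One factor.* Let
$$t=\left\lfloor\frac{\log r}{(1+\theta)w}\right\rfloor,\qquad n_1=\lfloor n^{1/t}\rfloor.$$
By (3) we have $t\ge1$, and so $(\log r)/(4w)\le t\le(\log r)/2$. Since $n^{1/t}\ge4$, we have $n_1\ge n^{1/(2t)}$. Therefore
$$\log n_1\ge\frac{\log n}{\log r}\ge\Lambda^{c/\alpha}\ge2^{m+2}.$$
The last inequality holds because $m+2\le3\kappa w/\beta^2\le54c\log\Lambda/\beta^2\le(c/\alpha)\log\Lambda$.

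Apply Lemma 8 with $n_1$ variables. Since $2^{(1-\theta)w}\ge256\Lambda$, it gives a distribution $\mathcal D_1$ and lists $f_1,\dots,f_d$ with $d\ge n_1^{8\Lambda}\ge16$. Their length is $r_1=R2^w\le2^{(1+\theta)w}$. Their pairwise correlations are at most
$$4\cdot4^{-\kappa w}+4e^{-2\kappa w}\le2^{-\kappa w}$$
in absolute value.

*The product.* Draw $x^1,\dots,x^t$ independently from $\mathcal D_1$. For $\mathbf i\in[d]^t$ define
$$F_{\mathbf i}=f_{i_1}(x^1)+\dots+f_{i_t}(x^t)\pmod 2.$$
As new variables take all conjunctions of one coordinate from each of $x^1,\dots,x^t$. There are $n_1^t\le n$ of them, and we again pad to $n$.

Over these variables $F_{\mathbf i}$ is a decision list of length $r_1^t\le r$. Its rules are the $t$-tuples of rules of $f_{i_1},\dots,f_{i_t}$ in lexicographic order, each with the sum of the $t$ bits as output. This is correct because the first tuple to fire consists of the first firing rule of each list.

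A Hamming ball of radius $t/2$ in $[d]^t$ has at most $2^td^{t/2}$ points. Greedy selection therefore gives a set of indices with pairwise distances greater than $t/2$ and size at least
$$(\sqrt d/2)^t\ge d^{t/4}\ge n_1^{2t\Lambda}\ge n^\Lambda.$$
Correlations multiply over the independent factors. Any two of the selected lists thus have correlation at most $2^{-\kappa wt/2}\le r^{-\kappa/8}\le r^{-c}$ in absolute value. ■

## Appendix C. Proofs of the Corollaries

**Proof of Corollary 3** For part 1 take $B=c/\alpha+1\ge2$. Then $\log n/\log r\ge r^{c/\alpha}$, so $\Lambda=r^{1-\varepsilon}$ and Theorem 2 applies for large $r$. There are at most $2^{r^2}$ halfspaces over $\{0,1\}^r$ for $r\ge2$ (Muroga, 1971). Hence $|\mathcal H_{r,n}|\le n^r2^{r^2}\le n^{r+1}$, which gives the upper bound.

For the other two parts let $\alpha$ correspond to $\varepsilon=1/2$, and set $\delta=\alpha/4$.

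In part 2 we use Theorem 2 with $c'=c(1+\log\log n/\log r)$, so that $r^{-c'}=(r\log n)^{-c}$. There are two cases.

- If $r\ge\log n$, then $c'\le2c$ and $\Lambda\ge\rho^{\alpha/(2c)}\to\infty$.
- If $r<\log n$, then $c'\le2c\log\log n/\log r=o((\log r)^{1/9})$. Moreover, $\log n/\log r\ge\sqrt{\log n}$ for large $n$, and so $\Lambda\ge r^{\alpha/(4c)}$.

In both cases $\Lambda\ge\rho^{\delta/c}$, and $\log\Lambda\ge(c'/\alpha)^9$ for large $n$.

In part 3 take $c=(\alpha/2)(\log r)^{1/10}$. For large $r$ we have $c\ge1$ and $\log n/\log r\ge\sqrt r$. Hence $\log\Lambda\ge(\log r)^{9/10}\ge(c/\alpha)^9$, while $r^{-c}\le2^{-\delta(\log r)^{11/10}}$. ■

**Proof of Corollary 4** We use the argument of Szörényi (2009) and Feldman (2014). Part 2 of Corollary 3, applied with $3c$, gives a distribution $\mathcal D$ and $d\ge n^{\rho^{\delta/(3c)}}$ lists whose pairwise correlations are at most $\tau^3\le\tau^2/2$ in absolute value.

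Suppose that a $[-1,1]$-valued function has correlation above $\tau$ in absolute value with $N$ of these lists. Applying the Cauchy–Schwarz inequality to their signed sum gives $N^2\tau^2\le N+N^2\tau^2/2$. Hence $N\le2/\tau^2$.

Write each query as $\phi(x,y)=\phi_0(x)+y\phi_1(x)$ with $|\phi_1|\le1$. Let the oracle answer $\mathbf E_{\mathcal D}[\phi_0]$ whenever this answer is valid. Fix the coins of an algorithm that makes at most $q$ queries, and consider the run in which every answer is $\mathbf E_{\mathcal D}[\phi_0]$.

All but $2(q+1)/\tau^2$ of the lists have correlation at most $\tau$ in absolute value with each $\phi_1$ and with the hypothesis of this run. On those targets the algorithm follows this run and has accuracy at most $1/2+\tau/2$. Averaging over the coins gives $q\ge d\tau^2/4-1$. Since $\tau^{-2}\le n^{4c}$ and $\rho\to\infty$, this is at least $n^{\rho^{\delta/(4c)}}$ for large $n$. ■
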